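# The Worst-Case Value of Exploration in Least-Squares Methods for Optimal Stopping Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter determines how accurate the projected Bellman equation of a finite optimal stopping problem can be made at every state, when the sampling chain may explore with probability at most β per step. The exploration may depend on the transition matrix and on the m linear features, but not on the costs, which may have either sign. For m ≥ 2 and a discount factor α ≥ 1/2, the minimax ratio between the maximum error of the solution and that of the best feature combination has order $\sqrt{m/\min\{\beta,1-\alpha^2\}}$. The leading constant tends to one as α → 1 and m → ∞. The upper bound is obtained by restarting from an optimal experimental design, which requires no knowledge of the transition matrix. The worst-case benefit of exploration therefore saturates at β = 1 − α², where the usual contraction bound becomes infinite. A guarantee for the stopping rule and a finite-sample bound are also given.**

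***Index Terms*—Optimal stopping problem, approximate dynamic programming, exploration, optimal design.**

## I. Introduction

Optimal stopping problems with many states are commonly solved by Approximate Dynamic Programming (ADP). The cost of continuing is represented by $m$ features, and their weights are obtained from a projected Bellman equation [1], [2]. When states are sampled at their natural frequencies, the root-mean-square error is within a factor $1/\sqrt{1-\alpha^2}$ of the best possible, where $\alpha$ is the discount factor [1]. This bound, like the policy bounds in [1], [3], is an average under the steady-state distribution. It gives little information about rarely visited states.

To reach those states, Forootani, Tipaldi, Iervolino and Dey [4] use a mechanism from [5], in which the sampling chain follows an auxiliary transition matrix with probability at most $\beta$ per step. They prove that the projected operator remains a contraction if $\beta<1-\alpha^2$. Their error bound, however, deteriorates as $\beta$ grows, and it does not indicate how to select the auxiliary matrix. We ask the resulting design question: *with an exploration budget $\beta$, how accurate can the solution be made at all states simultaneously, and which exploration achieves this?*

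The closest upper bounds are those of Hallak *et al.* [6] for emphatic policy evaluation, whose weights are the frequencies of a chain with restarts. Such weights are also used in [7], again strictly below the threshold $1-\alpha^2$. Combined with the design used below, the contraction estimates in [4], [6] give at best a uniform error factor of order $\sqrt m/(1-\alpha)$, see Remark 1. Optimal approximation factors for policy evaluation are known when the sampling distribution is *given*, either on-policy [8] or off-policy [9]. Here it is *chosen*. The Kiefer–Wolfowitz design [10] was applied to misspecified ADP in [11], with a policy loss factor of order $\sqrt m/(1-\alpha)^2$. This was reduced to $\sqrt m/(1-\alpha)$, up to logarithms, in [12]. Those two results cover general decision processes, but they require the features to approximate the action values of every policy. We only use the approximation error of the optimal continuation cost.

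After the formulation in Section II, this letter makes three contributions:

(i) an error inequality that remains valid at $\beta=1-\alpha^2$ and yields the uniform factor $\sqrt{m/b}+\sqrt m+1$, where $b=\min\{\beta,1-\alpha^2\}$, see Section III;

(ii) lower bounds for every cost-independent exploration, which match in order for $m\ge2$ and $\alpha\ge1/2$, and in the leading constant as $\alpha\to1$ and $m\to\infty$, see Section IV;

(iii) a simulation-based algorithm whose error bound involves no mixing time, condition number or state count, see Section V.

The lower bounds concern the projected equation, and not all possible algorithms. Section VI evaluates the guarantees on the example of [4], and Section VII concludes.

## II. Optimal Stopping Problems and Exploration Budgets

Let $P$ be an irreducible transition matrix on $\Omega=\{1,\dots,n\}$. At state $i$, stopping costs $G(i)$ and continuing for one step costs $g(i)$. We allow real costs, as in [1]. The positive costs of [4] are discussed in Remark 3. Throughout,

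$$0<\alpha<1,\qquad \sigma=\sqrt{1-\alpha^2}.$$

Let $J^\tau$ be the expected discounted cost of a stopping time $\tau$, and let $J^*$ be the optimal cost. Then $J^*=\min\{G,C^*\}$, where the continuation cost $C^*=g+\alpha PJ^*$ is the unique fixed point of

$$\mathcal Hf=g+\alpha P\min\{G,f\}.$$

An *exploration with budget* $\beta\in(0,1)$ consists of a transition matrix $Q$ and a matrix $\mathcal B=\mathrm{diag}(\beta_i)$ with $0\le\beta_i\le\beta$. The sampling chain

$$\bar P=(I-\mathcal B)P+\mathcal BQ$$

is irreducible. We denote its steady-state distribution by $\bar\xi$ and set $\bar\Xi=\mathrm{diag}(\bar\xi)$. For nonnegative weights $\mu$, we write $\|f\|_\mu^2=\sum_i\mu_if(i)^2$. The Euclidean norm on $\mathbb R^m$ is $|\cdot|$.

Let $\Phi\in\mathbb R^{n\times m}$ have rank $m$ and rows $\phi(i)'$, and let $\bar\Pi$ be the $\|\cdot\|_{\bar\xi}$-orthogonal projection onto its range. We study the equation

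$$\Phi r=\bar\Pi\mathcal H(\Phi r).\tag{1}$$

Its simulation-based form is the Least-Squares Policy Evaluation (LSPE) recursion [4, Eq. (22)], with every sampled transition retained:

$$r_{k+1}=\arg\min_r\sum_{t=0}^k\Big(\phi(i_t)'r-g(i_t)-\alpha\min\{G(j_t),\phi(j_t)'r_k\}\Big)^2.\tag{2}$$

Here the states $i_t$ follow $\bar P$, and each $j_t$ is drawn from row $i_t$ of $P$.

The best uniform error allowed by the features is

$$\epsilon=\min_r\|\Phi r-C^*\|_\infty.$$

Let $\kappa(P,\Phi,\bar\xi)$ be the smallest $\kappa$ such that, for all $g$ and $G$, equation (1) has a unique solution and this solution satisfies $\|\Phi r-C^*\|_\infty\le\kappa\epsilon$. If no such constant exists, set $\kappa=\infty$. The quantity to be determined is

$$K(m,\alpha,\beta)=\sup_{n,P,\Phi}\ \inf_{\mathcal B,Q}\ \kappa(P,\Phi,\bar\xi),$$

where the infimum is over explorations with budget $\beta$. Thus the exploration is selected with full knowledge of $P$ and $\Phi$, and must then serve all costs.

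## III. Exploration Up to the Critical Rate

The analysis is based on the flow of exploratory transitions into each state,

$$\mu'=\bar\xi'\mathcal BQ.$$

For policy evaluation with a constant rate, the inequality in the next lemma appears in the proof of [6, Th. 1].

*Lemma 1:* For any $f_1,f_2$, there is a diagonal matrix $D$ with entries in $[0,1]$ such that $\mathcal Hf_1-\mathcal Hf_2=\alpha PD(f_1-f_2)$. If $\max_i\beta_i\le\sigma^2$, then every such $D$ and every $f$ satisfy

$$\|\alpha PDf\|_{\bar\xi}^2\le\|f\|_{\bar\xi}^2-\|f\|_\mu^2.\tag{3}$$

*Proof:* The first claim holds because $x\mapsto\min\{G(i),x\}$ is nondecreasing and 1-Lipschitz. By Jensen's inequality and $\alpha^2\le1-\beta_i$,

$$\|\alpha PDf\|_{\bar\xi}^2\le\sum_j f(j)^2\sum_i\bar\xi_i(1-\beta_i)p_{ij}.$$

By stationarity, the inner sum equals $\bar\xi_j-\mu_j$. ■

We use the last term of (3) to measure the error, instead of absorbing it into a contraction modulus.

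*Theorem 1:* Assume $\max_i\beta_i\le\sigma^2$, with equality allowed. Then (1) has a unique solution $r^*$, recursion (2) converges to it with probability 1, and

$$\|\Phi r^*-C^*\|_\mu\le\|C^*-\bar\Pi C^*\|_{\bar\xi}\le\epsilon.\tag{4}$$

*Proof:* The matrices $M=\alpha\bar\Pi PD$ form a compact family, and by (3) each is nonexpansive in $\|\cdot\|_{\bar\xi}$. Choose $k$ with $\alpha^k<\min_i\sqrt{\bar\xi_i}$. Suppose that a product of $k$ such matrices preserves the norm of a unit vector $f$. Each projection in the product then preserves the norm of its argument, and hence leaves that argument unchanged. The image of $f$ therefore has maximum norm at most $\alpha^k\|f\|_\infty<1$, which is a contradiction.

By compactness, the norms of all products of length $k$ are bounded by a number below one. Hence

$$\|f\|_\star=\sum_{t\ge0}\ \max_{M_1,\dots,M_t}\|M_t\cdots M_1f\|_{\bar\xi}$$

is a finite norm, and $\|Mf\|_\star\le\|f\|_\star-\|f\|_{\bar\xi}$. By equivalence of norms and Lemma 1, $\bar\Pi\mathcal H$ is a contraction in $\|\cdot\|_\star$. This gives existence and uniqueness.

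Convergence follows as in [2], [4]. Once all states have been sampled, (2) applies the map $\bar\Pi\mathcal H$ with $\bar\Pi$ and $P$ replaced by empirical versions, which converge with probability 1. The corresponding matrices $M$ converge uniformly in $D$. The empirical maps are therefore eventually contractions with a common modulus, and their values at $\Phi r^*$ tend to $\Phi r^*$. Thus $r_k\to r^*$.

Finally, let $e=\Phi r^*-C^*$. Then $\bar\Pi e=\alpha\bar\Pi PDe$ for some $D$, while $e-\bar\Pi e=\bar\Pi C^*-C^*$. The Pythagorean theorem and (3) give

$$\|e\|_{\bar\xi}^2\le\|e\|_{\bar\xi}^2-\|e\|_\mu^2+\|C^*-\bar\Pi C^*\|_{\bar\xi}^2,$$

which proves (4). ■

We now select $Q$. By the Kiefer–Wolfowitz theorem [10], [11], there is a distribution $\nu$ on at most $m(m+1)/2$ states for which $\Sigma_\nu=\sum_j\nu_j\phi(j)\phi(j)'$ is invertible and $\phi(i)'\Sigma_\nu^{-1}\phi(i)\le m$ for all $i$. Consequently,

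$$\|\Phi r\|_\infty\le\sqrt m\,\|\Phi r\|_\nu\qquad\text{for all }r.\tag{5}$$

This distribution depends only on $\Phi$. To convert an approximation into a decision, we use the classical stopping rule with a margin $\theta$ [13]:

$$\tau_\theta=\min\{t:G(i_t)\le\phi(i_t)'r+\theta\}.$$

*Corollary 1:* Let $b=\min\{\beta,\sigma^2\}$ and $\mathcal B=bI$, and let every row of $Q$ equal $\nu'$. Then

$$\|\Phi r^*-C^*\|_\infty\le\Big(\sqrt{m/b}+\sqrt m+1\Big)\epsilon.\tag{6}$$

If $\theta$ is at least the right-hand side of (6), the rule based on $r^*$ satisfies $J^{\tau_\theta}(i)-J^*(i)\le2\theta$ at every state $i$.

*Proof:* Here $\mu=b\nu$, so (4) gives $\|\Phi r^*-C^*\|_\nu\le\epsilon/\sqrt b$. Let $r^\circ$ attain $\epsilon$. Then $\|\Phi(r^*-r^\circ)\|_\nu\le\epsilon/\sqrt b+\epsilon$, and (5) yields (6).

The rule continues only where $G>C^*$, so every continuation is optimal. Hence $J^{\tau_\theta}-J^*$ is the expected value of $\alpha^{\tau_\theta}(G-J^*)(i_{\tau_\theta})$, taken as zero if $\tau_\theta=\infty$. Where the rule stops, $G\le C^*+2\theta$, and so $G-J^*\le2\theta$. ■

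*Remark 1:* For restarts at a rate $\beta<\sigma^2$, the contraction argument of [4] gives $\|e\|_{\bar\xi}\le\epsilon/\sqrt{1-\bar\alpha^2}$, where $\bar\alpha^2=\alpha^2/(1-\beta)$. The modulus in [6] is the same unless $\nu$ has full support. Since $\bar\xi\ge\beta\nu$, this leads to (6) with $b$ replaced by $\beta(1-\bar\alpha^2)$. That quantity is at most $(1-\alpha)^2$, and it vanishes at the rate $\sigma^2$ where (6) is best.

*Remark 2:* If the restart distribution could depend on the costs, the factor $\sqrt m$ would disappear. Let $e_\nu$ be the error obtained by restarting from an arbitrary $\nu$ at rate $b$. It is continuous in $\nu$, by the perturbation argument in Theorem 1. Kakutani's theorem gives a $\nu$ supported on the maximizers of $|e_\nu|$, and then $\|e_\nu\|_\infty=\|e_\nu\|_\nu\le\epsilon/\sqrt b$. This choice is defined through the unknown $C^*$.

## IV. The Limits of Exploration

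This section gives two constructions. The first shows that a small budget limits the accuracy. The second shows that a budget beyond $\sigma^2$ gives essentially no further improvement in the worst case.

Both chains contain a *hub* $o$ with $\phi(o)=0$ and a set $R$ of *entry states*, whose set of feature vectors is symmetric about the origin. The hub moves uniformly to $R$, and no other transition of $P$ enters $R$. Every state other than the hub moves to $o$ with a small probability $\delta$. Write $\alpha_1=(1-\delta)\alpha$ and define

$$A=\Phi'\bar\Xi(I-\alpha P)\Phi,\qquad z_j=\bar\xi_j\phi(j)-\alpha\sum_i\bar\xi_ip_{ij}\phi(i).$$

When $A$ is invertible, let

$$\Lambda=\max_{i\in R}\sum_{j\notin R\cup\{o\}}|\phi(i)'A^{-1}z_j|.$$

This is a partial row sum of the matrix that governs the policy evaluation error in [9].

*Lemma 2:* If $A$ is invertible, there are costs with $\epsilon\le1$ and a solution $r$ of (1) such that $\|\Phi r-C^*\|_\infty\ge\Lambda$ and $\|J^{\tau_\theta}-J^*\|_\infty\ge\Lambda$ for every $\theta\in\mathbb R$. In particular, $\kappa(P,\Phi,\bar\xi)\ge\Lambda$.

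*Proof:* Let $i_+\in R$ attain $\Lambda$, and let $i_-\in R$ have the opposite feature vector. Set $\eta_j=0$ on $R\cup\{o\}$ and $\eta_j=\mathrm{sign}(\phi(i_+)'A^{-1}z_j)$ elsewhere. Put $r=A^{-1}\sum_jz_j\eta_j$. Choose $G=\Phi r$ on $R$ and $G>\max\{\eta,\Phi r\}$ elsewhere, and set $g=\eta-\alpha P\min\{G,\eta\}$. Then $C^*=\eta$, so $\epsilon\le1$.

At every state other than $o$,

$$\Phi r-\mathcal H(\Phi r)=(I-\alpha P)(\Phi r-\eta).$$

Since $\phi(o)=0$, multiplication by $\Phi'\bar\Xi$ gives $Ar-\sum_jz_j\eta_j=0$. Thus $r$ solves (1). Moreover, $\phi(i_\pm)'r=\pm\Lambda$ and $C^*(i_\pm)=0$.

If $\theta\ge0$, the rule stops at $i_+$ and pays $\Lambda$, whereas $J^*(i_+)=0$. If $\theta<0$, it continues at $i_-$ and pays at least $0$ in expectation, whereas $J^*(i_-)=-\Lambda$. ■

Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors, and let $\mathcal S=\{\pm1/\sqrt m\}^m$. For $s$ uniform on $\mathcal S$ and any vector $w$,

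$$E[ss']=\frac Im,\qquad E(w's)^4\le\frac{3|w|^4}{m^2},\qquad E|w's|\ge\frac{|w|}{\sqrt{3m}}.\tag{7}$$

The last bound follows from the first two by Hölder's inequality.

### A. A Limited Budget

*Lemma 3:* For every $m\ge1$ and every integer $L\ge1$ with $(L+5)\beta<1$,

$$K(m,\alpha,\beta)\ge\frac{1+\alpha}{2}\cdot\frac{1-(L+5)\beta}{\sqrt{1+1/L+(1-\alpha)(L-1)}}\sqrt{\frac m\beta}.\tag{8}$$

*Proof:* Set

$$\beta_1=\beta+\delta,\qquad W=1+1/L+(1-\alpha_1)(L-1),\qquad \lambda^2=\beta_1W,$$

with $\delta$ so small that $(L+5)\beta_1<1$. Besides the hub, the chain has the following states.

- There are ramp states $(w,t)$, for $w\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ and $0\le t\le L$. Their features are $f_tw$, where $f_t=1-t/L$. Those with $t=0$ form $R$.
- There are core states $s^+$ and $s^0$ for each $s\in\mathcal S$, with features $\lambda s$ and $0$, respectively.

When the chain does not move to the hub, it goes from $(w,t)$ to $(w,t+1)$ for $t<L$, and from $s^+$ to $s^0$. From $(w,L)$ or $s^0$, it goes to a uniformly chosen state $\tilde s^+$.

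Fix any exploration with budget $\beta$. We have $\bar\xi'\le\bar\xi'P+\mu'$, and $\mu$ has total mass at most $\beta$. Applying this successively to the hub and to the $L+1$ ramp levels shows that each has mass at most $\beta_1$.

Let $\rho_+$ and $\rho_0$ be the total masses of the two types of core states. Since $\bar P\ge(1-\beta)P$,

$$\rho_0\ge(1-\beta_1)\rho_+,\qquad\bar\xi(s^+)\ge2^{-m}(1-\beta_1)\rho_0.$$

Together with $1-(L+2)\beta_1\le\rho_++\rho_0\le1$, these inequalities imply

$$\rho_+\le\frac1{2(1-\beta_1)},\qquad 2^m\bar\xi(s^+)\ge\rho:=\tfrac12(1-\beta_1)^2\big(1-(L+2)\beta_1\big).$$

The matrix

$$A=\lambda^2\sum_s\bar\xi(s^+)ss'+\sum_{w,\,t<L}\bar\xi(w,t)f_t(f_t-\alpha_1f_{t+1})ww'$$

is symmetric positive definite. We have $\sum_{t<L}f_t(f_t-f_{t+1})=(1+1/L)/2$ and $\sum_{t<L}f_tf_{t+1}\le(L-1)/2$. Hence

$$\operatorname{tr}A\le\lambda^2\rho_++\beta_1W/2\le\lambda^2/(1-\beta_1).$$

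Also, $z_{s^+}=\lambda\bar\xi(s^+)s$ and $z_{s^0}=-\alpha_1z_{s^+}$. Averaging over the entry states with features $\mathbf e_k$, and using $\|v\|_1\ge\sqrt m\,s'v$, we obtain

$$\Lambda\ge\frac{(1+\alpha_1)\lambda}{\sqrt m}\sum_s\bar\xi(s^+)\,s'A^{-1}s\ge\frac{(1+\alpha_1)\lambda\rho}{m^{3/2}}\operatorname{tr}A^{-1}.$$

Since $\operatorname{tr}A^{-1}\ge m^2/\operatorname{tr}A$, it follows that

$$\Lambda\ge\frac{1+\alpha_1}2\big(1-(L+5)\beta_1\big)\sqrt{\frac m{\beta_1W}}.$$

This bound does not depend on the exploration. Apply Lemma 2 and let $\delta\to0$. ■

The same construction with $\beta=0$ shows that on-policy sampling admits no finite uniform factor.

### B. An Arbitrary Sampling Distribution

Small random moves in feature space are known to produce large on-policy approximation factors [8]. The difficulty here is that the sampling weights are arbitrary. They can favour particular moves, and they can make $A$ nearly singular. Identity (11) below removes the first freedom, and a scale-invariant moment estimate handles the second.

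*Lemma 4:* Let $m\ge2$, $h=\sqrt{3/m}$ and

$$\omega=\sqrt{1+\sigma+\sigma h}+\sqrt{\sqrt3\,\big((1+\sigma)h+3\sigma\big)}.$$

For every $\beta\in(0,1)$,

$$K(m,\alpha,\beta)\ge\frac{\alpha(1-1/m)^2}{\omega^2}\cdot\frac{\sqrt m}{\sigma}.\tag{9}$$

The bound remains valid if the infimum defining $K$ is taken over all positive distributions $\bar\xi$.

*Proof:* We proceed in four steps.

*1) The chain.* Let $\mathcal X$ consist of the points of a fine cubic grid that lie in the closed unit ball of $\mathbb R^m$. The grid contains the origin, and its mesh is the reciprocal of an integer. We take it so fine that unbiased random rounding of the coordinates moves a point by at most $(1-\delta)\sigma\delta/\sqrt m$.

Given $x\in\mathcal X$, draw $s$ uniformly from $\mathcal S$ and set $\gamma=\alpha-\sigma x's$. Let $y$ be the rounding of $(1-\delta)(\gamma x+\sigma s)$. We can write

$$y=(1-\delta)(\gamma x+\sigma u),\qquad|u-s|\le\delta/\sqrt m,\qquad E[u\mid x,s]=s.$$

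Since

$$|\gamma x+\sigma s|^2\le\gamma^2+2\gamma\sigma x's+\sigma^2=1-\sigma^2(x's)^2\le1,$$

we have $y\in\mathcal X$. Also $E[y\mid x]=\alpha_1x$. Denote the conditional law of $y$ by $\Gamma(x,y)$.

The chain has the hub, one entry state with feature $x$ for each $x\in\mathcal X$, and a state $(x,y)$ with feature $y$ whenever $\Gamma(x,y)>0$. A non-hub state with feature $x$ moves to $(x,y)$ with probability $(1-\delta)\Gamma(x,y)$. This chain is irreducible.

*2) Two bounds in terms of $\Lambda$.* Take any positive $\bar\xi$. Rescaling it does not change $\Lambda$, so assume that the non-hub states have total mass one. Let $\pi(x)$ be the mass of those with feature $x$. From now on $x$ has law $\pi$, and $s,u,y$ are generated as above. With $S=(E[xx'])^{-1}$,

$$A^{-1}=\frac S{1-\alpha_1^2},\qquad z_{(x,y)}=\pi(x)\Gamma(x,y)(ay-\alpha_1x),$$

where $a=\bar\xi_{(x,y)}/(\pi(x)\Gamma(x,y))$. Setting $v=S(ay-\alpha_1x)$, we have

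$$\Lambda_0:=(1-\alpha_1^2)\Lambda=\max_{w\in\mathcal X}E|w'v|.$$

The choices $w=\mathbf e_k$ give $E\|v\|_1\le m\Lambda_0$, and $\|u\|_\infty\le(1+\delta)/\sqrt m$. Moreover, $w\mapsto E|w'v|$ is convex, and unbiased rounding shows that $(1-\delta)\mathcal S$ lies in the convex hull of $\mathcal X$. We may therefore average over that set and use (7). These two observations yield

$$E|u'v|\le\frac{\sqrt m\,\Lambda_0}{1-\delta},\qquad E|v|\le\frac{\sqrt{3m}\,\Lambda_0}{1-\delta}.\tag{10}$$

*3) Elimination of $a$.* Define

$$\ell=x'Sx,\quad c=x'Su,\quad q=u'Su,\quad\Delta=\ell q-c^2\ge0,$$

and let $X=\gamma\ell+\sigma c$ and $U=\gamma c+\sigma q$. Then

$$u'v=a(1-\delta)U-\alpha_1c,\qquad x'v=a(1-\delta)X-\alpha_1\ell.$$

Therefore

$$X\,u'v-U\,x'v=\alpha_1\sigma\Delta.\tag{11}$$

Multiply (11) by $\Delta$, use $|x|\le1$, and take square roots. Subadditivity of the square root and the Cauchy–Schwarz inequality give

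$$\sqrt{\alpha_1\sigma}\,E\Delta\le\sqrt{E[\Delta|X|]\,E|u'v|}+\sqrt{E[\Delta|U|]\,E|v|}.\tag{12}$$

*4) Moment estimates.* Put $\chi=\operatorname{tr}S/m$ and $\vartheta=1+\delta$. Then

$$E\ell=m,\qquad E|Sx|^2=m\chi,\qquad\ell\le|Sx|.$$

The matrix $\ell S-Sxx'S$ is positive semidefinite, and $E[uu'\mid x]\succeq I/m$. Hence

$$E\Delta\ge\frac1mE\big[\ell\operatorname{tr}S-|Sx|^2\big]=(m-1)\chi.\tag{13}$$

Conditionally on $x$, (7) bounds the $L^2$ and $L^4$ norms of $w'u$ by $\vartheta|w|/\sqrt m$ and $3^{1/4}\vartheta|w|/\sqrt m$, respectively. Diagonalizing $S$ and applying Minkowski's inequality, we get

$$E[q\mid x]\le\vartheta^2\chi,\quad E[q^2\mid x]\le3\vartheta^4\chi^2,\quad E[c^2\mid x]\le\vartheta^2|Sx|^2/m.$$

Let $B=\vartheta^4m\chi^2$. Since $\Delta\le\ell q$ and $\ell\le|Sx|$, these bounds imply

$$E[\Delta\ell]\le B,\qquad E[\Delta q]\le3B,\qquad E[\Delta|c|]\le hB,$$

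where the last one uses the conditional Cauchy–Schwarz inequality on $q|c|$. As $|\gamma|\le1+\sigma$,

$$E[\Delta|X|]\le(1+\sigma+\sigma h)B,\qquad E[\Delta|U|]\le\big((1+\sigma)h+3\sigma\big)B.$$

Insert these estimates, (10) and (13) into (12). The factor $\chi$ cancels, leaving

$$\Lambda_0\ge\frac{1-\delta}{\vartheta^4}\cdot\frac{\alpha_1\sigma(m-1)^2}{m^{3/2}\omega^2}.$$

This holds for every positive $\bar\xi$. Divide by $1-\alpha_1^2$, apply Lemma 2, and let $\delta\to0$. ■

### C. The Minimax Factor

*Theorem 2:* Let $\beta\in(0,1)$ and $b=\min\{\beta,1-\alpha^2\}$. There are absolute constants $c_0,c_1>0$ such that the following statements hold.

1) For all $m\ge1$ and $\alpha\in(0,1)$,

$$1-c_1\big(\sqrt\sigma+m^{-1/4}\big)\le\frac{K(m,\alpha,\beta)}{\sqrt{m/b}}\le1+2\sigma.$$

If $\beta\le1-\alpha^2$, the left-hand side can be replaced by $1-c_1\sigma$.

2) If $m\ge2$ and $\alpha\ge1/2$, then $K(m,\alpha,\beta)\ge c_0\sqrt{m/b}$. Moreover, there is a pair $(P,\Phi)$ such that every exploration with budget $\beta$ admits costs with $\epsilon\le1$ and a solution of (1) for which

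$$\|J^{\tau_\theta}-J^*\|_\infty\ge c_0\sqrt{m/b}\qquad\text{for all }\theta.$$

*Proof:* The upper bound follows from (6) and $b\le\sigma^2$.

The lower bounds in 1) are trivial unless $\sigma$ is small. If $\beta\le\sigma^2$, use (8) with $L=\lceil1/\sigma\rceil$. Then $1/L\le\sigma$, $(1-\alpha)(L-1)\le\sigma$ and $(L+5)\beta\le\sigma+6\sigma^2$, which gives the ratio $1-O(\sigma)$. If $\beta>\sigma^2$, the claim is trivial for $m=1$. For $m\ge2$, use (9) and $\omega=1+O(\sqrt\sigma+m^{-1/4})$.

For 2), first suppose that $b=\beta\le1/12$. With $L=1$, the right-hand side of (8) exceeds $\sqrt{m/b}/6$. In every other case $b\ge\sigma^2/12$. Since $\omega<5$, the right-hand side of (9) then exceeds $\sqrt{m/b}/700$. Take $c_0=10^{-3}$. The statement on stopping rules follows from Lemma 2, applied to the corresponding chain with $\delta$ sufficiently small. ■

## V. A Multi-Trajectory Algorithm at the Critical Rate

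Restarting with probability $1-\alpha^2$ gives step $t$ of a trajectory a weight proportional to $\alpha^{2t}$. Using these weights explicitly preserves inequality (3) for every realization of the data.

Fix integers $N,T\ge1$ and the design $\nu$ of Section III. From each state $i$ in its support, simulate $N_i=\lceil N\nu_i\rceil$ independent trajectories $(i_0,\dots,i_T)$ of $P$. Give each of them the weight $w=\nu_i/N_i$. For arrays indexed by trajectory and time, define

$$\langle F,\tilde F\rangle=\sum_{\text{trajectories}}w\sum_{t=0}^T\alpha^{2t}F_t\tilde F_t,$$

with associated norm $\|\cdot\|$. A function $f$ on $\Omega$ is identified with the array $f(i_t)$. Set

$$(\hat{\mathcal H}f)_t=g(i_t)+\alpha\min\{G(i_{t+1}),f(i_{t+1})\}\quad(t<T),\qquad(\hat{\mathcal H}f)_T=0.$$

The algorithm iterates, on this fixed data set,

$$r_{k+1}=\arg\min_r\|\Phi r-\hat{\mathcal H}(\Phi r_k)\|.\tag{14}$$

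*Theorem 3:* For every realization of the data, (14) is a contraction in the norm $r\mapsto\|\Phi r\|$, with modulus at most $\sqrt{1-\sigma^2/m}$. With $V=\max\{\|G\|_\infty,\|g\|_\infty/(1-\alpha)\}$, its limit $\hat r$ satisfies

$$E\|\Phi\hat r-C^*\|_\infty\le\Big(\frac{\sqrt m}\sigma+\sqrt m+1\Big)\epsilon+2mV\Big(\frac3{\sqrt N}+\alpha^{2T}\Big).$$

*Proof:* Shifting the time index gives

$$\|\hat{\mathcal H}f_1-\hat{\mathcal H}f_2\|^2\le\|f_1-f_2\|^2-\|f_1-f_2\|_\nu^2.\tag{15}$$

For $d$ in the range of $\Phi$, (5) gives $\|d\|_\nu^2\le\|d\|^2\le m\|d\|_\nu^2/\sigma^2$. The contraction claim follows.

Change the basis so that $\Sigma_\nu=I$, and hence $|\phi(i)|^2\le m$. Let $r^\circ$ attain $\epsilon$, and put

$$d=\Phi(\hat r-r^\circ),\qquad e=\Phi\hat r-C^*,\qquad\zeta=\hat{\mathcal H}C^*-C^*.$$

The normal equations give

$$\langle d,e\rangle=\langle d,\hat{\mathcal H}(\Phi\hat r)-\hat{\mathcal H}C^*\rangle+\langle d,\zeta\rangle.$$

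Twice the left-hand side equals $\|d\|^2+\|e\|^2-\|e-d\|^2$. By (15), twice the first term on the right is at most $\|d\|^2+\|e\|^2-\|e\|_\nu^2$. Since $\|e-d\|_\infty=\epsilon$, we obtain

$$\|e\|_\nu^2\le\frac{\epsilon^2}{\sigma^2}+2Z(\|e\|_\nu+\epsilon),\qquad Z=\Big|\sum_{\text{trajectories}}w\sum_{t=0}^T\alpha^{2t}\zeta_t\phi(i_t)\Big|.$$

Completing the square yields $\|e\|_\nu\le\epsilon/\sigma+2Z$. As in Corollary 1,

$$\|e\|_\infty\le(\sqrt m/\sigma+\sqrt m+1)\epsilon+2\sqrt m\,Z.\tag{16}$$

We bound $Z$ by a total-variance argument, cf. [14]. Both $\|J^*\|_\infty$ and $\|C^*\|_\infty$ are at most $V$, so the terms with $t=T$ contribute at most $\sqrt m\,V\alpha^{2T}$. For $t<T$, the variables $\zeta_t=\alpha(J^*(i_{t+1})-PJ^*(i_t))$ are martingale differences.

Let $Y=J^*+V$, which takes values in $[0,2V]$. From $J^*\le g+\alpha PJ^*$ we get $\alpha PY\ge Y-2(1-\alpha)V$. Hence, componentwise,

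$$(\alpha PY)^2\ge Y^2+2Y(\alpha PY-Y)\ge Y^2-8(1-\alpha)V^2.$$

It follows that

$$E\zeta_t^2\le\alpha^2E\,Y(i_{t+1})^2-E\,Y(i_t)^2+8(1-\alpha)V^2.$$

Multiplying by $\alpha^{2t}$ and summing along an infinitely extended trajectory gives $\sum_{t<T}\alpha^{2t}E\zeta_t^2\le8V^2$. The trajectories are independent and $\sum w^2\le1/N$, so the martingale part of $Z$ has second moment at most $8mV^2/N$. Therefore $EZ\le\sqrt m\,V(3/\sqrt N+\alpha^{2T})$, and (16) completes the proof. ■

An exact design is not essential. If $\phi(i)'\Sigma_\nu^{-1}\phi(i)\le\tilde m$ for all $i$, then Corollary 1 and Theorem 3 hold with $\tilde m$ in place of $m$.

## VI. An Illustrative Example

The parking model in [4] has as its states the 286 nonnegative integer vectors $(i^1,i^2,i^3)$ with sum at most 10. Its features are $(1,i^1,i^2,i^3)$, and $\alpha=0.95$.

An optimal design is uniform on four states: the empty lot, and the three full lots in which all cars pay the same price. Indeed, if a state has barycentric coordinates $\lambda_0,\dots,\lambda_3$ with respect to these four states, then

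$$\phi(i)'\Sigma_\nu^{-1}\phi(i)=4\sum_k\lambda_k^2\le4.$$

The table lists the guaranteed values of $\|\Phi r^*-C^*\|_\infty/\epsilon$ for restarts from this design. The entries are rounded evaluations of the bounds, not simulation results.

| Restart rate | Contraction estimate (Remark 1) | Corollary 1 |
|---|---|---|
| $0.00353$, the rate used in [4] | 112.6 | 36.7 |
| $1-\alpha=0.05$ | 43.0 | 11.9 |
| $1-\alpha^2=0.0975$ | $\infty$ | 9.4 |

## VII. Conclusion

This letter has quantified what cost-independent exploration can achieve in the projected Bellman equation for optimal stopping. For $m\ge2$ and $\alpha\ge1/2$, the minimax uniform error factor has order $\sqrt{m/\min\{\beta,1-\alpha^2\}}$. Constant-rate restarts from a Kiefer–Wolfowitz design attain this order, and they attain the leading constant as $\alpha\to1$ and $m\to\infty$. In that limit, the worst case is not improved by state-dependent rates, by knowledge of the transition matrix, or by a budget above $1-\alpha^2$. The exact factor for fixed $m$ and $\alpha$ remains open, as does the sample cost of approaching the cost-dependent design of Remark 2.
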